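# One-Bit Support Recovery When Outliers Precede the Sensing Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Sign-Sketch procedure of Haupt and Baraniuk finds the support of a signal that is $k$-sparse in any known orthonormal basis from $O(k\log n)$ non-adaptive sign measurements, despite unbounded outliers in those measurements. This paper asks what happens when $s$ unbounded outliers strike the signal before it is measured. When the signal amplitudes are also unrestricted above, the answer depends on the arithmetic of the basis. For the Walsh–Hadamard basis, $\Theta(k\log n)$ measurements are necessary and sufficient as long as $ks$ is at most a small constant times $n$. For the discrete Fourier transform (DFT) of prime length $n\ge100k^2$, the number is $\Theta(k^{s+1}\log n)$ for fixed $s$. For $n=p^2$ with $p$ a large prime, and $s=k$ at most a small constant times $p$, the $p\times p$ DFT needs $\Theta(k\log n)$ measurements, while the DFT of length $p^2$ needs $\exp(\Omega(k))$. This last separation rests on a new uncertainty principle for cyclic groups of order $p^r$ with $p\ge16r$.**

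***Index Terms*—Support recovery, one-bit compressive sensing, impulsive noise, spikes and sines, sketching, uncertainty principles.**

## I. Introduction

### A. Motivation

A sign measurement tends to report the largest component that it sees, so weak components of a sparse signal are easily hidden by strong ones. Haupt and Baraniuk [1] overcame this with sparse matrices, whose rows often see just one component. Their Sign-Sketch procedure recovers the support from $O(k\log n)$ bits regardless of dynamic range, which answered a question from [2]. It tolerates Gaussian noise and unbounded outliers, and it applies in every orthonormal basis, since the basis can be absorbed into the matrix.

The outliers in [1] are added after the matrix has acted. Impulsive interference can also arrive together with the signal, as when a few samples of a sum of sinusoids are corrupted. A single impulse then contaminates every measurement that uses the affected sample. To see one sinusoid alone, a row must be sparse in frequency and in time at once, and the basis can no longer be absorbed.

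We ask whether the guarantee of [1] survives this change. It does for some Fourier bases, while for others, of the same dimension and coherence, it fails by an exponential factor.

### B. Problem Specification

Let $\Psi\in\mathbb C^{n\times n}$ be a known unitary matrix. We call its row indices *times* and its column indices *frequencies*. The observations are

$$y=\operatorname{sgn}\big(\operatorname{Re}[A(\Psi x+z)]+w+o\big),\tag{1}$$

where $A\in\mathbb C^{m\times n}$ is drawn from a distribution of our choosing. Fix integers $k\ge2$ and $s\ge1$. The remaining terms are as follows.

1) *Signal.* The vector $x\in\mathbb C^n$ has support $\mathcal S$ with $|\mathcal S|\le k$. Its nonzero entries have modulus at least a known $x_{\min}>0$.
2) *Impulses.* The vector $z\in\mathbb C^n$ has support $\Omega$ with $|\Omega|\le s$, and is otherwise arbitrary.
3) *Measurement uncertainty.* The noise is $w\sim\mathcal N(0,\sigma^2I_m)$ with $\sigma>0$. The outliers $o$ have independent real entries, each nonzero with probability at most a fixed $q<1$. The quantities $A,w,o$ are independent.

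The decoder knows $y$, $A$, and the randomness used to draw $A$. Let $m^*=m^*(\Psi,k,s)$ be the least $m$ for which some matrix distribution and decoder return $\mathcal S$ with probability at least $2/3$, for each fixed $(x,z)$ and each outlier distribution. Neither the energy of $A$ nor the running time is restricted. Constants in asymptotic notation may depend on $q$.

The Fourier basis of $\mathbb Z_n$ is the DFT of length $n$. For a prime $p$, the Fourier basis of $\mathbb Z_p^r$ is $\Psi_{t,\xi}=n^{-1/2}\omega^{\langle\xi,t\rangle}$, where $n=p^r$ and $\omega=\exp(2\pi\mathrm i/p)$. The case $p=2$ is the Walsh–Hadamard basis, and the case $r=2$ is the $p\times p$ DFT.

### C. Our Contributions

We give a variant of Sign-Sketch that tolerates impulses over $\mathbb Z_p^r$, and we prove lower bounds that apply to all non-adaptive matrices. The table lists some consequences, with $c>0$ a small constant.

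| Basis | Range | $m^*$ |
|---|---|---|
| Walsh–Hadamard | $ks\le cn$ | $\Theta(k\log n)$ |
| $p\times p$ DFT | $k,s\le cp$ | $\Theta(k\log n)$ |
| DFT of prime length | fixed $s\le k\le\sqrt n/10$ | $\Theta(k^{s+1}\log n)$ |
| DFT of prime length | $s=k\le\sqrt n/10$ | $\Omega(4^k\log n)$ and $O(k4^k\log n)$ |
| DFT of length $p^r$ | fixed $r$, $p\ge16r$ | $\exp(\Omega(\min\{k,s\}))$ |

At prime length, a single impulse already raises the cost from $k\log n$ to $k^2\log n$. The last row takes the most work. The group $\mathbb Z_{p^2}$ has Dirac combs, which are sparse in both domains, so support sizes alone present no obstruction. We show that the obstruction lies in where the spectrum of such a row can be located.

### D. Outline

Section II reviews Sign-Sketch and two uncertainty principles. Section III gives the procedure and the main results. Sections IV and V cover related work and limitations, and the Appendix contains the proofs.

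## II. Review: Sign-Sketch and Uncertainty Principles

Sign-Sketch uses the Count-Sketch matrix [3], which has $T$ independent blocks of $R$ rows. Each block sends every coordinate to one random row, with a random sign. If $R$ is a large multiple of $k$, a given coordinate usually shares its row with no other member of the support. The observed sign is then a vote about that coordinate alone, and the votes are averaged and thresholded.

In model (1), a row $a$ acts on $z$ through $a$ and on $x$ through $b=a\Psi$. Given a set $B$ of frequencies and a set $\Omega$ of times, we say that $a$ *isolates* $\xi$ from $(B,\Omega)$ if

$$b_\xi\ne0,\qquad b|_B=0,\qquad a|_\Omega=0.$$

Uncertainty principles limit how often this can happen. For $f:\mathbb Z_n\to\mathbb C$, write $\widehat f(\xi)=\sum_tf(t)\zeta^{t\xi}$ with $\zeta=\exp(2\pi\mathrm i/n)$. Suppose that $f\ne0$, and let $u$ and $v$ be the support sizes of $f$ and $\widehat f$.

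If $n$ is prime, Chebotarev's theorem states that every square submatrix of the DFT is nonsingular, and consequently $u+v\ge n+1$ [4]. For general $n$, Meshulam [5] proved that $v\ge n(d_1+d_2-u)/(d_1d_2)$ whenever $d_1\le u\le d_2$ for consecutive divisors $d_1<d_2$ of $n$. This bound is linear in $u$, so checking the endpoints gives

$$u+v\ge n/d(n),\tag{2}$$

where $d(n)$ is the largest divisor of $n$ not exceeding $\sqrt n$.

## III. The Coset Sign-Sketch Procedure

Let $\Psi$ be the Fourier basis of $\mathbb Z_p^r$. Choose positive integers $\ell,R,T$ and a gain $\alpha>0$. Each of $T$ independent blocks samples the input on a random coset, transforms the samples, and sketches the result.

For one block, draw the following independently and uniformly: a matrix $H\in\mathbb Z_p^{\ell\times r}$, an offset $t_0\in\mathbb Z_p^r$, a map $h:\mathbb Z_p^\ell\to\{1,\dots,R\}$, and points $\phi_c$ of the unit circle for $c\in\mathbb Z_p^\ell$. Put

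$$L_c(f)=\frac{\sqrt n}{p^\ell}\sum_{g\in\mathbb Z_p^\ell}\omega^{-\langle c,g\rangle}f(t_0+H^{\mathsf T}g).$$

Row $j$ of the block is the functional $\alpha\sum_{c:h(c)=j}\phi_cL_c$. The block's vote for frequency $\xi$ is

$$\widetilde x_\xi=\overline{\phi_{H\xi}}\ \omega^{-\langle\xi,t_0\rangle}\,y_{h(H\xi)}.$$

With $\widehat x_\xi$ the average of the $T$ votes, the support estimate is

$$\widehat{\mathcal S}=\{\xi:|\widehat x_\xi|>\tau\}.\tag{3}$$

### A. Main Results

Let $\vartheta$ be a uniform angle and $N$ an independent standard normal variable. Define

$$\kappa=(1-q)\,\mathbb E\big[\cos\vartheta\cdot\operatorname{sgn}(\alpha x_{\min}\cos\vartheta+\sigma N)\big]>0.$$

***Theorem 1:*** *Let $\Psi$ be the Fourier basis of $\mathbb Z_p^r$, and let $\lambda>0$. Suppose that*

- $\widetilde p:=k/p^\ell+k/R+sp^\ell/n\le\kappa/8$,
- $\tau=\kappa/2$,
- $T\ge64\kappa^{-2}\log(4n^{1+\lambda})$.

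*Then the estimate (3) satisfies $\Pr(\widehat{\mathcal S}\ne\mathcal S)\le n^{-\lambda}$.*

***Corollary 1:*** *There is a constant $c>0$, depending only on $q$, such that $m^*=\Theta(k\log n)$ for the Fourier basis of $\mathbb Z_p^r$ whenever $k\le cp^\ell$ and $s\le cp^{r-\ell}$ for some integer $\ell$.*

For $p=2$ this covers $ks\le c^2n/2$, a range that is optimal up to a constant. Indeed, if $k\le n$ and $ks\ge2n$, some subspace indicator is $k$-sparse in frequency and $s$-sparse in time, so impulses can erase the signal entirely.

Our next result applies to the DFT of prime length, and also to almost every unitary matrix.

***Theorem 2:*** *Suppose that every square submatrix of $\Psi$ is nonsingular, $s\le k$, and $n\ge100k^2$. Put*

$$\Gamma=\frac{(k+s)^{k+s}}{(s+1)^{s+1}(k-1)^{k-1}}.$$

*Then, for a constant $C$ depending only on $q$,*

$$\tfrac12\,\Gamma\,(\log_2n-2)\le m^*\le C(s+1)\,\Gamma\log n.$$

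Here $\Gamma=\Theta(k^{s+1})$ for fixed $s$, and $\Gamma=\Theta(4^k)$ for $s=k$. Exponential costs also occur at composite lengths.

***Theorem 3:*** *Let $\Psi$ be the DFT of length $n$.*

*(i) If $k\le n/4$, then*

$$m^*\ge\tfrac12(k-1)(\log_2n-2)\exp\left(\frac{\min\{(k-1)/2,\ s\}}{d(n)}\right).$$

*(ii) If $n=p^r$ for a prime $p\ge16r$, then*

$$m^*\ge\frac13\exp\left(\frac{\min\{\lfloor(k-1)/r\rfloor,\ s\}}{2(8r)^r}\right).$$

Part (i) has consequences for most lengths. By [6, Theorem 1], the upper density of the integers $n$ with $d(n)>n^{1/2-2\epsilon}$ tends to zero with $\epsilon$. For every other large $n$, taking $k=s=\lfloor n^{1/2-\epsilon}\rfloor$ gives $m^*\ge\exp(n^\epsilon/3)$.

When $n=p^2$ and $k,s\le p$, the exponential factor in part (i) is bounded. Part (ii) relies instead on the following result.

***Theorem 4:*** *Let $n=p^r$ for a prime $p\ge16r$, and put $\gamma=1/(8r)$. If $f:\mathbb Z_n\to\mathbb C$ satisfies $\widehat f(\xi_0)\ne0$, then at least one of the following holds:*

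- *$f$ is nonzero on at least a fraction $\gamma^r$ of $\mathbb Z_n$;*
- *for some $1\le j\le r$, $\widehat f$ is nonzero on at least a fraction $\gamma^j$ of the coset $\xi_0+p^{r-j}\mathbb Z_n$.*

In words, a sparse filter that passes one frequency must pass a fixed fraction of some nontrivial coset containing it. Since $\mathbb Z_{p^r}$ has only $r$ nontrivial subgroups, strong components can be placed in all of these cosets at once. In $\mathbb Z_p^2$, by contrast, the spectrum of a comb can lie along any of $p+1$ directions, and Theorem 1 exploits this choice.

The preceding lower bounds let the amplitudes tend to infinity. For a typical basis, polynomially large amplitudes already cause a loss. Let $m_D^*$ be defined like $m^*$, with the entries of $x$ and $z$ restricted to modulus at most $Dx_{\min}$.

***Theorem 5:*** *Let $\Psi$ be a Haar-distributed unitary matrix. With probability $1-O(n^{-3})$, for all $2\le k\le n/4$, $s\ge1$ and $D\ge2$,*

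$$m_D^*\ge\frac1{16}\min\left\{(k-1)\Big(\frac{k-1}{2s}\Big)^s,\ \frac D{n^5}\right\}.$$

### B. Computational Complexity Analysis

For the Walsh–Hadamard basis, take $2^\ell$ and $R$ of order $k$. Each block then reads $O(k)$ samples and applies one fast transform, so acquisition takes $O(k\log k\log n)$ operations. Listing the frequencies in Gray code order produces the votes of a block in $O(n)$ word operations. Inference therefore costs $O(n\log n)$, as in [1].

Each column of $A\Psi$ has exactly one nonzero entry per block, of modulus $\alpha$. The total energy of $A$ is thus $\alpha^2nT$, as for Sign-Sketch. The scheme behind the upper bound of Theorem 2 uses exhaustive search, and we claim no energy bound for it.

## IV. Connections with Existing Work

Work since [1] has given explicit constants [7] and sublinear decoding times [8] for one-bit support recovery without impulses in the signal. Acharya, Bhattacharyya and Kamath [9] used large amplitudes to prove lower bounds for matrices that must work for all sparse vectors simultaneously. Our masking argument is a probabilistic relative of theirs. One-bit sensing in redundant dictionaries was studied in [10], with error bounds relative to the signal norm. Such bounds do not identify a weak component beneath an arbitrarily strong impulse.

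The separation of spikes from sines goes back to Donoho and Stark [11]. Carrillo, Barner and Aysal [12] treated impulses that precede acquisition by using nonlinear projections. Without noise or quantization, $O((k+s)\log n)$ linear measurements suffice when $k+s\le c\sqrt n$, by an argument that uses only coherence [13]. All of our Fourier bases have the same coherence with the identity, so that theory does not distinguish them.

Hashing a spectrum by restriction to a coset is a known device [14], [15]. Theorem 1 combines it with the voting rule of [1]. Quantities of the form $\Gamma$ are familiar from the random construction of cover-free families [16].

The groups $\mathbb Z_{p^2}$ and $\mathbb Z_p^2$ have the same optimal trade-off between support sizes, and Bonami and Ghobber [17] describe the equality cases. Theorem 4 concerns supports of up to constant density, far from those cases. Its proof borrows the idea of reducing modulo $1-\zeta$ from the proofs of Chebotarev's theorem in [4], [18]. The added ingredient is a minimum principle for valuations across the stages of the fast Fourier transform.

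## V. Discussion

The proof of Theorem 3(ii) uses only that the quantizer saturates at large inputs of either sign. That bound therefore holds for any saturating scalar converter, however many levels it has.

Three questions remain open. First, Theorems 2 and 3 do not say how large the amplitudes must be. For a Fourier basis with moderate dynamic range, filters with small leakage may avoid these bounds, and Theorem 5 addresses only random bases. Second, the two sides of Theorem 2 differ by a factor of order $s+1$. Third, the DFT of length $2^r$ is not settled here, because our proof of Theorem 4 requires $p$ to be large compared with $r$.

## Appendix

### A. Proof of Theorem 1

Orthogonality of characters gives

$$L_c(\Psi x)=\sum_{\xi:H\xi=c}x_\xi\,\omega^{\langle\xi,t_0\rangle}.$$

Fix $\xi$. Call a block *good* if none of its sample points lies in $\Omega$, and $h(H\xi')\ne h(H\xi)$ for all $\xi'\in\mathcal S\setminus\{\xi\}$. Each sample point is uniform, and $\Pr(H\xi'=H\xi)=p^{-\ell}$ for $\xi'\ne\xi$. A block is therefore good with probability at least $1-\widetilde p$. This event depends only on $(H,t_0,h)$, and on it

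$$y_{h(H\xi)}=\operatorname{sgn}\big(\alpha\operatorname{Re}[\phi_{H\xi}\,\omega^{\langle\xi,t_0\rangle}x_\xi]+w'+o'\big),$$

where $w'$ and $o'$ are the noise and outlier in that row.

If $x_\xi=0$, the vote of a good block has mean zero, because $\phi_{H\xi}$ is independent of this sign. Votes have modulus at most one, so $|\mathbb E\widehat x_\xi|\le\widetilde p\le\kappa/8$.

If $x_\xi\ne0$, then in a good block the real part of $\widetilde x_\xi\overline{x_\xi}/|x_\xi|$ equals

$$\cos\vartheta\cdot\operatorname{sgn}(\alpha|x_\xi|\cos\vartheta+w'+o')$$

for a uniform angle $\vartheta$. Pairing $\vartheta$ with $\vartheta+\pi$ shows that its mean, given $w'$ and $o'$, is nonnegative and nondecreasing in $|x_\xi|$. The event $o'=0$ contributes at least $\kappa$. Hence $|\mathbb E\widehat x_\xi|\ge(1-\widetilde p)\kappa-\widetilde p\ge3\kappa/4$.

Hoeffding's inequality, applied to real and imaginary parts, gives

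$$\Pr\big(|\widehat x_\xi-\mathbb E\widehat x_\xi|\ge\kappa/4\big)\le4\exp(-T\kappa^2/64).$$

A union bound over $\xi$ completes the proof. ∎

### B. A Masking Lemma and Proof of Corollary 1

***Lemma 1:*** *Let $(\xi,B,\Omega)$ be random, with $|B|\le k-1$ and $|\Omega|\le s$. Suppose that every fixed row isolates $\xi$ from $(B,\Omega)$ with probability at most $\rho$.*

*(a) If $\xi\notin B$ always, then $m^*\ge1/(3\rho)$.*

*(b) If $\xi$ is uniform and independent of $(B,\Omega)$, and $k\le n/4$, then $m^*\ge(\log_2n-2)/(2\rho)$.*

*Proof:* Consider a successful scheme with $m$ rows, and take $o=0$. Give the frequencies in $B$ and the impulses in $\Omega$ a common modulus $L\ge x_{\min}$ and independent uniform phases. Let $y^0$ be the resulting observation. Let $y^1$ be the observation, with the same noise, after $x_{\min}$ is added at frequency $\xi$.

Call a row *masked* unless $b|_B=0$ and $a|_\Omega=0$. In a masked row, the strong components contribute $L$ times an almost surely nonzero real number. As $L\to\infty$, the corresponding entries of $y^0$ and $y^1$ both eventually equal the sign of that number. The other entries do not depend on $L$, and equal $\operatorname{sgn}(w')$ and $\operatorname{sgn}(x_{\min}\operatorname{Re}b_\xi+w')$. The success guarantees pass to these limiting observations by bounded convergence. In the limit, $y^0$ and $y^1$ can differ only in isolating rows.

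(a) The decoder returns $B$ from $y^0$ and $B\cup\{\xi\}$ from $y^1$, each with probability at least $2/3$. Thus $1/3\le\Pr(y^0\ne y^1)\le m\rho$.

(b) Let $W$ consist of the randomness of the scheme, the sets $B$ and $\Omega$, and the phases. It is independent of $\xi$. Since $\Pr(\xi\notin B)\ge3/4$, the pair $(y^1,W)$ identifies $\xi$ with probability at least $1/2$. Fano's inequality gives $I(\xi;y^1\mid W)\ge\frac12\log_2n-1$.

This information is at most the expected relative entropy of the law of $y^1$ given $(\xi,W)$ with respect to the law of $y^0$ given $W$. Both are product laws. A non-isolating row contributes zero. An isolating row contributes at most one bit, since its entry in $y^0$ is a fair sign. The information is therefore at most $m\rho$. ∎

By the *uniform choice* we mean that $\xi$ is uniform, $B$ consists of $k-1$ uniform draws, and $\Omega$ consists of $s$ uniform draws, all independent. Suppose that a fraction $\mu$ of the entries of $b$ are nonzero, and a fraction $\beta$ of the entries of $a$ are zero. Then the isolation probability is

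$$\mu(1-\mu)^{k-1}\beta^s.\tag{4}$$

This is always at most $1/k$, so Lemma 1(b) gives the lower bound in Corollary 1. The upper bound follows from Theorem 1 with $\alpha=\sigma/x_{\min}$, $c=\kappa/24$, $R=\lceil24k/\kappa\rceil$ and $\lambda=1$. ∎

### C. Proof of Theorem 2

The hypothesis says that any $n$ of the $2n$ functionals $a\mapsto a_t$ and $a\mapsto b_\xi$ are linearly independent. A nonzero row therefore has $\beta<\mu$ in (4). Since $\max_\mu\mu^{s+1}(1-\mu)^{k-1}=1/\Gamma$, Lemma 1(b) gives the lower bound.

For the upper bound, fix the maximizer $\mu=(s+1)/(k+s)$. Note that $1-\mu\ge1/4$ and $1\le k\mu\le s+1$.

*One test.* Independently and uniformly, choose a set $V$ of $\lceil\mu n\rceil$ frequencies and a set $Z$ of $|V|-k-s$ times. Let $E$ be the space of rows with $a|_Z=0$ and $b|_{V^c}=0$. These are $n-k-s$ constraints, so any $k+s$ of the remaining functionals are independent on $E$. Draw $a$ from a centered isotropic complex Gaussian distribution on $E$, and put $U=\operatorname{Re}[a(\Psi x+z)]$.

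If $V\cap\mathcal S=\emptyset$ and $\Omega\subseteq Z$, then $U=0$. If $V\cap\mathcal S\ne\emptyset$, then $a\mapsto a(\Psi x+z)$ is a combination of at most $k+s$ independent functionals on $E$, with one coefficient of modulus at least $x_{\min}$. There are finitely many choices of $(V,Z,\mathcal S,\Omega)$, so its norm is at least $c_\Psi x_{\min}$ for some $c_\Psi>0$ independent of $(x,z)$. Choose the variance of $a$ large enough that $\Pr(|U|\ge\sigma)\ge0.95$ in all such cases.

Measure with $M$ rows $\varepsilon_ia$, where the $\varepsilon_i$ are independent fair signs. Given $a$, the mean of $\varepsilon_iy_i$ is zero if $U=0$. If $|U|\ge\sigma$, the mean has the sign of $U$ and modulus at least $(1-q)\Pr(|w_i|<\sigma)\ge(1-q)/2$. Declare the test *positive* if $|\sum_i\varepsilon_iy_i|>M(1-q)/4$, and *negative* otherwise. By Hoeffding's inequality, some $M=O((1-q)^{-2})$ ensures that:

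- the test is positive with probability at least $0.9$ if $V\cap\mathcal S\ne\emptyset$;
- the test is negative with probability at least $0.9$ if $V\cap\mathcal S=\emptyset$ and $\Omega\subseteq Z$.

*The decoder.* Run $J=\lceil250(s+1)\Gamma\log n\rceil$ independent tests. Consider triples $(S',\Omega',\Delta)$, where $S'$ and $\Delta\ne\emptyset$ are disjoint sets of at most $k$ frequencies each, and $\Omega'$ is a set of $s$ times. A test is *relevant* to the triple if

$$\Omega'\subseteq Z,\qquad V\cap S'=\emptyset,\qquad V\cap\Delta\ne\emptyset.$$

Accept $S'$ if there is an $\Omega'$ such that, for every $\Delta$, the relevant tests include strictly more negatives than positives. Return a smallest accepted set.

*Analysis.* Fix a triple and put $\ell=|\Delta|$. Using $n\ge100k^2$,

$$\Pr(\Omega'\subseteq Z)\ge(\mu-3k/n)^s\ge\mu^s(1-6k^2/n)\ge0.9\,\mu^s,$$

$$\Pr(V\cap S'=\emptyset)\ge(1-\mu-k/n)^k\ge0.9\,(1-\mu)^k,$$

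$$\Pr(V\cap\Delta\ne\emptyset\mid V\cap S'=\emptyset)\ge1-(1-\mu)^\ell\ge\tfrac12\min\{\ell\mu,1\}.$$

Since $\ell\mu\le s+1$, we also have

$$\min\{\ell\mu,1\}\ge\mu\max\Big\{1,\frac{\ell}{s+1}\Big\}\ge\frac{\mu(\ell+s)}{2(s+1)}.$$

A test is therefore relevant with probability $P\ge(\ell+s)/(20(s+1)\Gamma)$.

The decoder succeeds if the following triples all have the indicated strict majority.

- *Negative:* $S'=\mathcal S$, the set $\Omega'$ is one fixed superset of $\Omega$, and $\Delta$ is arbitrary.
- *Positive:* $S'\ne\mathcal S$ with $|S'|\le|\mathcal S|$, the set $\Omega'$ is arbitrary, and $\Delta=\mathcal S\setminus S'$.

For each such triple, a relevant test has the indicated outcome with probability at least $0.9$. Let $W$ be the number of relevant tests with that outcome minus the number without it. Then

$$\Pr(W\le0)\le\mathbb E\,3^{-W}\le(1-0.4P)^J\le n^{-5(\ell+s)}.$$

In the second family $|S'\setminus\mathcal S|\le\ell$, so the two families contain at most $2n^{3\ell+s}$ triples with $|\Delta|=\ell$. Summing over $\ell\ge1$ gives a failure probability below $1/3$. The scheme uses $MJ$ measurements. ∎

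### D. Proof of Theorem 3

(i) By (2), a nonzero row has $\mu+(1-\beta)\ge1/d(n)$. Hence (4) is at most

$$\mu e^{-(k-1)\mu/2}\cdot e^{-(k-1)\mu/2-s(1-\beta)}\le\frac1{k-1}\exp\left(-\frac{\min\{(k-1)/2,\ s\}}{d(n)}\right).$$

Apply Lemma 1(b).

(ii) Put $\xi=0$ and $k'=\lfloor(k-1)/r\rfloor$. For each $1\le j\le r$, include in $B$ the results of $k'$ independent uniform draws from $p^{r-j}\mathbb Z_n\setminus\{0\}$. Let $\Omega$ consist of $s$ independent uniform draws.

An isolating row $a$ has $\widehat a(0)\ne0$, so Theorem 4 applies to it. Under the first alternative, $\Pr(a|_\Omega=0)\le\exp(-\gamma^rs)$. Under the second, $b$ is nonzero on at least a fraction $((\gamma p)^j-1)/p^j\ge\gamma^r/2$ of $p^{r-j}\mathbb Z_n\setminus\{0\}$, because $\gamma p\ge2$. Then $\Pr(b|_B=0)\le\exp(-\gamma^rk'/2)$. Apply Lemma 1(a). ∎

### E. Proof of Theorem 4

For $r=1$ the theorem follows from $u+v\ge p+1$, so let $r\ge2$. Put $\omega=\zeta^{n/p}$, $\eta=\zeta^{n/p^2}$ and $\mathcal P=\{0,\dots,p-1\}$.

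The localization $\mathcal O$ of $\mathbb Z[\zeta]$ at the prime $(1-\zeta)$ is a discrete valuation ring with residue field $\mathbb F_p$. Normalize its valuation $\nu$ so that

$$\nu(\omega-1)=1,\qquad\nu(\eta-1)=1/p,\qquad\nu(p)=p-1.$$

For elements of $\mathcal O$, the symbol $\equiv$ denotes congruence modulo $\omega-1$. An $\mathcal O$-valued function on a subset of $\mathcal P$ has *reduced degree* at most $d$ if it is congruent there to a polynomial over $\mathcal O$ of degree at most $d$.

We will use the following form of the Vandermonde determinant: for $N$ distinct points $b\in\mathcal P$, the matrix $\big(\binom b\ell\big)$ with $0\le\ell<N$ is invertible modulo $p$.

***Lemma 2:*** *Let $I,K\subseteq\mathcal P$ each omit at most $h$ points, and let $\theta\ge0$. Let $G(b)=\sum_{i\in\mathcal P}g_i\omega^{ib}$ with $g_i\in\mathbb Q(\zeta)$. Suppose that $\nu(g_i)\ge-\theta$ on $I$ and $\nu(G(b))\ge0$ on $K$. Then $G|_K$ has reduced degree at most $\lceil\theta\rceil+h$. The same holds with $\omega^{-1}$ in place of $\omega$.*

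*Proof:* For $i\in I$, expand $\omega^{ib}=\sum_\ell\binom b\ell(\omega^i-1)^\ell$ and discard the terms with $\ell>\lceil\theta\rceil$. This changes each $G(b)$ by an element of valuation at least one. The resulting function $G'$ is a $\mathbb Q(\zeta)$-linear combination of the functions $\binom b\ell$ with $\ell\le\lceil\theta\rceil$ and $\omega^{ib}$ with $i\notin I$.

Let the nodes $z_0,\dots,z_{N-1}$ consist of $\lceil\theta\rceil+1$ copies of $1$ together with the $\omega^i$ for $i\notin I$. Thus $N-1\le\lceil\theta\rceil+h$. If $N>|K|$, Lagrange interpolation on $K$ proves the claim, so assume $N\le|K|$.

Let $D_\ell(b)$ be the divided difference of $X^b$ at $z_0,\dots,z_\ell$. Newton's formula reads

$$X^b=\sum_{\ell<N}D_\ell(b)\prod_{i<\ell}(X-z_i)\quad\text{modulo }\prod_{i<N}(X-z_i).$$

Evaluating at the nodes, and taking Taylor coefficients at $1$, shows that $G'$ is a linear combination of $D_0,\dots,D_{N-1}$.

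Now $D_\ell(b)$ is the sum of all $\binom b\ell$ monomials of degree $b-\ell$ in $z_0,\dots,z_\ell$, so $D_\ell(b)\equiv\binom b\ell$. On any $N$ points of $K$, the matrix $(D_\ell(b))$ is therefore invertible over $\mathcal O$. As $G'$ is $\mathcal O$-valued on $K$, the coefficients of the combination lie in $\mathcal O$. Reducing modulo $\omega-1$ gives a polynomial of degree at most $N-1$. ∎

***Lemma 3:*** *Let $M:\mathcal P^2\to\mathcal O$, and let $d,d'\ge0$ be integers with $d+d'\le p-3$. Suppose that $t\mapsto M(t,b)$ has reduced degree at most $d$ for every $b$, and that $b\mapsto\eta^{-tb}M(t,b)$ has reduced degree at most $d'$ for every $t$. Then no value of $M$ is a unit.*

*Proof:* The first hypothesis provides $c_{i,j}\in\mathcal O$ such that, for all $t\in\mathcal P$,

$$\sum_bM(t,b)X^b\equiv\sum_{i=0}^d\sum_{j=0}^{p-1}c_{i,j}\,t^i(X-1)^j.\tag{5}$$

Suppose that some value of $M$ is a unit. Then some $c_{i,j}$ is a unit.

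A polynomial of degree at most $p-2$ sums to zero over $\mathbb F_p$. The second hypothesis therefore gives $\sum_b\binom b\ell\eta^{-tb}M(t,b)\equiv0$ for $0\le\ell\le d+1$. Applying $\frac{X^\ell}{\ell!}\frac{\mathrm d^\ell}{\mathrm dX^\ell}$ to (5) at $X=\eta^{-t}$ yields

$$\sum_{i,j}c_{i,j}\binom j\ell t^i(\eta^{-t}-1)^j\equiv0.\tag{6}$$

Put $\varpi=\eta^{-1}-1$, so that $(\eta^{-t}-1)/\varpi$ has residue $t$ in $\mathbb F_p$. Among the elements $c_{i,j}\varpi^j$, choose one of least valuation and call it $c_*$. Then $\nu(c_*)\le(p-1)/p<1$. Let $\bar c_{i,j}\in\mathbb F_p$ be the residue of $c_{i,j}\varpi^j/c_*$. These residues are not all zero. Dividing (6) by $c_*$ and reducing gives

$$\sum_{i,j}\bar c_{i,j}\binom j\ell t^{i+j}=0\qquad(t\in\mathbb F_p^\times,\ 0\le\ell\le d+1).$$

The functions $1,t,\dots,t^{p-2}$ are independent on $\mathbb F_p^\times$. Hence $\sum\bar c_{i,j}\binom j\ell=0$ when the sum is restricted to any one residue class of $i+j$ modulo $p-1$.

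Within such a class, $j$ determines $i$. Each $i$ admits one $j$, except that a single $i$ may admit both $0$ and $p-1$. The class thus contains at most $d+2$ pairs, with distinct values of $j$. The Vandermonde determinant forces every $\bar c_{i,j}$ to vanish, a contradiction. ∎

For $0\le j\le r$, define the partial transforms

$$F_j(t,\xi)=\sum_{t'\in t+p^j\mathbb Z_n}f(t')\zeta^{t'\xi}.$$

Thus $F_0(t,\xi)=\widehat f(\xi)$ and $F_r(t,\xi)=f(t)\zeta^{t\xi}$. Moreover,

$$F_j(t,\xi+p^{r-j}i)=\zeta^{tp^{r-j}i}F_j(t,\xi).\tag{7}$$

Call a nonempty set $X\subseteq\mathbb Z_n$ *$h$-thick* if, whenever it meets a residue class modulo $p^j$ with $0\le j<r$, it meets at least $p-h$ of the subclasses modulo $p^{j+1}$.

***Lemma 4:*** *Let $p>4r(h+1)$. If $f$ vanishes on an $h$-thick set $X$ and $\widehat f$ vanishes on an $h$-thick set $Y$, then every $F_j$ vanishes on $X\times Y$.*

*Proof:* The hypotheses on $f$ and the conclusion are linear conditions over $\mathbb Q(\zeta)$, so we may assume that $f$ takes values in that field. Put $v_j=\min_{X\times Y}\nu(F_j)$. Then $v_0=v_r=\infty$. Suppose that some $v_j$ is finite, and choose $j$ to minimize

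$$v_j-\frac{(p-1)(r-j)(r-j+1)}{2r}.$$

Necessarily $1\le j\le r-1$. Translating and modulating $f$ only shifts the $F_j$ and multiplies their values by roots of unity. After rescaling as well, we may assume that $(0,0)\in X\times Y$, $v_j=0$ and $F_j(0,0)=1$. Minimality then gives

$$v_{j+1}\ge-\theta',\qquad v_{j-1}-(p-1)\ge-\theta,\tag{8}$$

where $\theta'=(p-1)(r-j)/r$ and $\theta=(p-1)(j-1)/r$.

For $t,b\in\mathcal P$, let $M_0(t,b)=F_j(p^{j-1}t,\ p^{r-j-1}b)$. Splitting residue classes and using (7) gives the two identities below, the second after inverting a transform of length $p$:

$$\eta^{-tb}M_0(t,b)=\sum_{i\in\mathcal P}\omega^{ib}F_{j+1}(p^{j-1}t+p^ji,\ 0),\tag{9}$$

$$M_0(t,b)=\frac1p\sum_{i\in\mathcal P}\omega^{-it}F_{j-1}(0,\ p^{r-j-1}b+p^{r-j}i).\tag{10}$$

Let $K_1$ contain those $t$ for which $X$ meets the class of $p^{j-1}t$ modulo $p^j$. Let $K_2$ contain those $b$ for which $Y$ meets the class of $p^{r-j-1}b$ modulo $p^{r-j}$. Each set contains $0$ and omits at most $h$ points of $\mathcal P$. By (7), at every stage $l$ the valuation of $F_l(t,\xi)$ depends only on $t\bmod p^l$ and $\xi\bmod p^{r-l}$. Hence $M_0$ is $\mathcal O$-valued on $K_1\times K_2$.

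Fix $t\in K_1$. By the thickness of $X$ and (8), all but at most $h$ coefficients in (9) have valuation at least $-\theta'$. Lemma 2 shows that $b\mapsto\eta^{-tb}M_0(t,b)$ has reduced degree at most $\lceil\theta'\rceil+h$ on $K_2$. Likewise, for $b\in K_2$, the thickness of $Y$, together with (8) and (10), shows that $t\mapsto M_0(t,b)$ has reduced degree at most $\lceil\theta\rceil+h$ on $K_1$.

Now put

$$M(t,b)=M_0(t,b)\prod_{t'\in\mathcal P\setminus K_1}(t-t')\prod_{b'\in\mathcal P\setminus K_2}(b-b').$$

This function vanishes off $K_1\times K_2$ and is $\mathcal O$-valued. It satisfies the degree hypotheses of Lemma 3 with $d=\lceil\theta\rceil+2h$ and $d'=\lceil\theta'\rceil+2h$. Furthermore,

$$d+d'\le(p-1)(1-1/r)+4h+2\le p-3.$$

But $M(0,0)$ is a unit, contradicting Lemma 3. ∎

To prove Theorem 4, suppose that both alternatives fail. Put $h+1=\lceil\gamma p\rceil$. Then $h+1<2\gamma p$, so $p>4r(h+1)$.

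Call a coset of size $p^j$ *light* for a set $U$ if it contains fewer than $(h+1)^j$ points of $U$. A light singleton misses $U$. A light coset of size $p^j>1$ contains at most $h$ cosets of size $p^{j-1}$ that are not light. Consequently, if $\mathbb Z_n$ is light, the points all of whose cosets are light form an $h$-thick set disjoint from $U$.

Apply this to $\operatorname{supp}f$ and $\operatorname{supp}\widehat f$ to obtain $X$ and $Y$. Every coset of size at least $p$ containing $\xi_0$ is light for $\operatorname{supp}\widehat f$. So $Y$ contains at least $p-h$ points of $\xi_0+p^{r-1}\mathbb Z_n$.

By Lemma 4 and (7), the function $t\mapsto F_1(t,\xi_0)$ on $\mathbb Z_p$ has at most $h$ nonzero values. Its Fourier transform is $i\mapsto\widehat f(\xi_0+p^{r-1}i)$, which also has at most $h$ nonzero values and is nonzero at $i=0$. Since $2h<p+1$, this contradicts the uncertainty principle for $\mathbb Z_p$. ∎

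### F. Proof of Theorem 5

We may assume $n>4$. We first show that, with probability $1-O(n^{-3})$, every $v\times2v$ submatrix of $\Psi^*$ has least singular value at least $\epsilon=n^{-4}$.

The case $2v=n$ is immediate, so let $2v<n$. For a fixed unit row $b$, the vector $b\Psi^*$ is uniform on the complex sphere. Its squared norm on $2v$ given coordinates is $\mathrm{Beta}(2v,n-2v)$, the law of the $2v$-th smallest of $n-1$ uniform variables. This is at most $4\epsilon^2$ with probability at most $(4n\epsilon^2)^{2v}$. The unit sphere of $\mathbb C^v$ has an $\epsilon$-net of size at most $(3/\epsilon)^{2v}$, and there are at most $n^{3v}$ submatrices, each of norm at most one. The failure probability is thus at most $\sum_{v}(144n^5\epsilon^2)^v=O(n^{-3})$.

Fix such a $\Psi$, take $o=0$, and use the uniform choice of $(\xi,B,\Omega)$. Draw the coefficients on $B$ and $\Omega$ independently and uniformly from the annulus with radii $x_{\min}$ and $Dx_{\min}$. Define $y^0$ and $y^1$ as in Lemma 1, without taking a limit. Since $\Pr(\xi\notin B)\ge3/4$, a successful scheme has $\Pr(y^0\ne y^1)\ge1/4$.

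Fix a row and a frequency $\xi$ with $b_\xi\ne0$, since otherwise the two outputs of the row agree. Put

$$V=\{j:|b_j|\ge|b_\xi|/n^5\},\qquad Z=\{t:|a_t|<|b_\xi|/n^5\}.$$

Suppose first that $B$ meets $V$ or that $\Omega\not\subseteq Z$. The real part of a point of the annulus has density at most $1/(Dx_{\min})$. The unquantized measurement behind $y^0$ therefore has density at most $n^5/(Dx_{\min}|b_\xi|)$. The outputs differ only if it lies in an interval of length at most $x_{\min}|b_\xi|$, which has probability at most $n^5/D$.

It remains to bound the probability that $B\cap V=\emptyset$ and $\Omega\subseteq Z$. Let $b_V$ be $b$ with its entries outside $V$ set to zero. Since $a=b\Psi^*$,

$$\|(b_V\Psi^*)|_Z\|\le\|a|_Z\|+\|b-b_V\|\le2\sqrt n\,|b_\xi|/n^5<\epsilon\|b_V\|.$$

Hence $|Z|<2|V|$. With $\mu=|V|/n$, the probability in question is at most

$$(1-\mu)^{k-1}(2\mu)^s\le e^{-(k-1)\mu/2}\Big(\frac{2s}{k-1}\Big)^s.$$

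If $|b_\xi|$ is the $i$-th largest modulus in $b$, then $\mu\ge i/n$. The exponential factor therefore averages over $\xi$ to at most $2/(k-1)$. A union bound over the rows gives

$$\frac14\le m\left[\frac2{k-1}\Big(\frac{2s}{k-1}\Big)^s+\frac{n^5}D\right],$$

and the theorem follows. ∎

## References

[1] J. Haupt and R. Baraniuk, "Robust support recovery using sparse compressive sensing matrices," in *Proc. Conference on Information Sciences and Systems*, 2011.

[2] A. Gupta, R. Nowak, and B. Recht, "Sample complexity for 1-bit compressed sensing and sparse classification," in *Proc. IEEE International Symposium on Information Theory*, 2010.

[3] M. Charikar, K. Chen, and M. Farach-Colton, "Finding frequent items in data streams," in *Proc. ICALP*, 2002.

[4] T. Tao, "An uncertainty principle for cyclic groups of prime order," *Mathematical Research Letters*, vol. 12, 2005.

[5] R. Meshulam, "An uncertainty inequality for finite abelian groups," *European Journal of Combinatorics*, vol. 27, 2006.

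[6] K. Ford, "The distribution of integers with a divisor in a given interval," *Annals of Mathematics*, vol. 168, 2008.

[7] P. Li, "One scan 1-bit compressed sensing," arXiv:1503.02346, 2015.

[8] X. Li and A. Mazumdar, "Support recovery in one-bit compressed sensing with near-optimal measurements and sublinear time," arXiv:2511.10777, 2025.

[9] J. Acharya, A. Bhattacharyya, and P. Kamath, "Improved bounds for universal one-bit compressive sensing," in *Proc. IEEE International Symposium on Information Theory*, 2017.

[10] R. Baraniuk, S. Foucart, D. Needell, Y. Plan, and M. Wootters, "One-bit compressive sensing of dictionary-sparse signals," *Information and Inference*, vol. 7, 2018.

[11] D. Donoho and P. Stark, "Uncertainty principles and signal recovery," *SIAM Journal on Applied Mathematics*, vol. 49, 1989.

[12] R. Carrillo, K. Barner, and T. Aysal, "Robust sampling and reconstruction methods for sparse signals in the presence of impulsive noise," *IEEE Journal of Selected Topics in Signal Processing*, vol. 4, 2010.

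[13] H. Rauhut, K. Schnass, and P. Vandergheynst, "Compressed sensing and redundant dictionaries," *IEEE Transactions on Information Theory*, vol. 54, 2008.

[14] P. Gopalan, R. O'Donnell, R. Servedio, A. Shpilka, and K. Wimmer, "Testing Fourier dimensionality and sparsity," *SIAM Journal on Computing*, vol. 40, 2011.

[15] R. Scheibler, S. Haghighatshoar, and M. Vetterli, "A fast Hadamard transform for signals with sublinear sparsity in the transform domain," *IEEE Transactions on Information Theory*, vol. 61, 2015.

[16] D. Stinson, R. Wei, and L. Zhu, "Some new bounds for cover-free families," *Journal of Combinatorial Theory, Series A*, vol. 90, 2000.

[17] A. Bonami and S. Ghobber, "Equality cases for the uncertainty principle in finite Abelian groups," arXiv:1003.5060, 2010.

[18] P. Frenkel, "Simple proof of Chebotarev's theorem on roots of unity," arXiv:math/0312398, 2003.
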